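# Maximizing Induced Cardinality from Engagements Alone: A Sharp Sample-Complexity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When users engage with recommended items according to a determinantal point process (DPP), a natural goal is to find the slate of $k$ out of $n$ items with the most expected engagements. We determine how well this can be done when the kernel is unknown and the system can only show slates and observe responses. We count slates shown and leave computation unrestricted. The threshold is
$$\alpha=\frac{\rho^2+3\rho}{\rho^2+3\rho+1}\approx0.8514,\qquad \rho\text{ the real root of }\rho^3=\rho+1 .$$
For every fixed $\varepsilon>0$ and every real positive semi-definite kernel, polynomially many adaptively chosen slates suffice to find a slate of value $(\alpha-\varepsilon)\mathrm{OPT}-\varepsilon$. For large $k$ and $n/k$, exceeding $(\alpha+\varepsilon)\mathrm{OPT}$ requires $(n/k)^{\Omega(k)}$ slates in the worst case. The hard kernels have exponentially large norm. Given a polynomial bound on the norm, polynomially many slates reveal the value of every slate up to a small additive error. Finally, for unrestricted kernels and $n=k^3$, a polynomial-size static log guarantees only an $O(\log k/k)$ fraction of the optimum.

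## 1 Introduction

A recommender system must discover what its users want by making recommendations. This is harder when items compete for attention, since the response to one item then depends on everything shown beside it.

Gillenwater et al. [2018] model this competition by letting the engaged items follow a DPP on the displayed slate. They call the expected number of engagements the *induced cardinality*. For a known kernel, they show that the Maximum Induced Cardinality (MIC) problem is NP-hard and give a data-dependent approximation. They take the kernel as already learned, and they remark that real evaluation probably needs a live system rather than a static dataset.

This leaves a basic question open. Do engagements contain enough information to find a good slate? The model has only $O(n^2)$ parameters, so one might expect polynomially many observations to yield a nearly optimal slate. We show that they do not, and we find the exact fraction of the optimum that they do yield.

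The rest of this section states the results and compares them with earlier work. Section 2 develops the main tool, Section 3 gives the learners, and Section 4 gives the lower bounds. Longer proofs are in the supplement.

### 1.1 Background

A *kernel* is a real symmetric positive semi-definite (PSD) matrix $L$ indexed by $[n]$. A set used as a subscript denotes a principal submatrix, and $\|\cdot\|$ is the operator norm. A user who is shown $S$ engages with $E\subseteq S$ with probability $\det(L_E)/\det(I+L_S)$. Writing $\phi(x)=x/(1+x)$, the induced cardinality is
$$f(S)=\mathbb E|E|=\operatorname{Tr}\phi(L_S).$$
This function is monotone [Gillenwater et al., 2018]. A *slate* is a set of at most $k$ items, and $\mathrm{OPT}$ is the largest value of $f$ on a slate.

### 1.2 Learning from Engagements

**Problem 1** (MIC from engagements). *A learner knows $n$ and $k$ but not $L$. In each round it shows a slate and observes an independent draw of the engaged set. At the end it outputs a slate $S$, aiming to maximize $f(S)$.*

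Learners may be randomized and adaptive. We measure rounds only, and do not claim that our learners run in polynomial time.

### 1.3 The Threshold

Let $\rho\approx1.3247$ be the real root of $\rho^3=\rho+1$, and let $\alpha=(\rho^2+3\rho)/(\rho^2+3\rho+1)$.

**Theorem 1.** *Let $10<k\le n$ and $\varepsilon,p\in(0,1)$. There is a learner using $\mathrm{poly}(n,1/\varepsilon)\log(2/p)$ rounds that, for every kernel, outputs with probability at least $1-p$ a slate with*
$$f(S)\ge\alpha\,(1-10/k)\,\mathrm{OPT}-\varepsilon .$$

The number of rounds does not depend on $L$. When $k\le10/\varepsilon$ one can test every slate. Hence, for fixed $\varepsilon$, polynomially many rounds give $(\alpha-\varepsilon)\mathrm{OPT}-\varepsilon$ for all $k$. The constant cannot be improved.

**Theorem 2.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all sufficiently large integers $k$ and $N$, with $n=Nk$. For every learner using at most $N^{ck}$ rounds, there is a kernel with $\|L\|\le2^{O(n^3)}$ and $\mathrm{OPT}\ge k/2$ on which, with probability at least $1-3\cdot2^{-k}$,*
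$$f(S)\le(\alpha+\varepsilon)\,\mathrm{OPT}.$$
*This holds even if the learner may show sets of any size before choosing its output.*

In these kernels some engagements are nearly certain, and users follow a strict priority order among redundant items. Large norm is necessary for such a bound.

**Theorem 3.** *Let $k\ge2$, and suppose a bound $\|L\|\le\Lambda$ is known. There is a learner using $\mathrm{poly}(n,\Lambda,1/\varepsilon)\log(2/p)$ rounds that, with probability at least $1-p$, outputs a kernel whose induced cardinality is within $\varepsilon$ of $f$ on every slate.*

Our last result confirms, in the worst case, the concern about static datasets.

**Theorem 4.** *Let $n=k^3$. For every learner that chooses all of its $q\ge1$ slates before seeing any response, there is a kernel with $\mathrm{OPT}\ge k/2$ on which $\mathbb E f(S)\le\log_2(kq)+4$.*

### 1.4 Estimation vs Optimization

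A rank-one kernel gives the multinomial logit (MNL) model with a no-click option. Bandit learning for MNL is studied by Agrawal et al. [2019]. Chierichetti et al. [2026] learn an MNL on all slates with polynomially many queries, even for unbounded weights and without adaptivity. Theorems 2 and 4 show that general DPPs behave differently. Bandit models with diversity have been analyzed using known item features [Liu et al., 2019] or a single choice per round [Ann et al., 2026]. We know of no earlier guarantee for Problem 1 over all kernels.

Work on kernel estimation recovers the signs of entries from cycles, using linear algebra over $\mathbb F_2$ [Rising et al., 2015, Urschel et al., 2017]. For samples on the full ground set, Urschel et al. show that the cost is exponential in a cycle-length parameter. We also use a linear structure on signs, but we resolve only the signs that affect a prediction. As a result, Theorem 3 needs no assumption on cycles or on the smallest nonzero entry.

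## 2 Properties of Residual Kernels

Write $L=V^\top V$, with columns $v_i$, and let $M=I+L$. Let $Z_X$ be the diagonal indicator matrix of $X$. The *residual kernel* at $X$ is the $n\times n$ matrix
$$Q^X=V^\top(I+VZ_XV^\top)^{-1}V=L(I+Z_XL)^{-1}.$$
In particular $Q^\emptyset=L$. Let $\pi_X(a)$ be the probability that $a\in X$ is not engaged when $X$ is shown. Define $\Psi_D(Q)=Q(I+DQ)^{-1}$ whenever the inverse exists.

We use four standard facts. The first two can be found in Kulesza and Taskar [2012]. The others follow from the resolvent identity and from $vv^\top\preceq(v^\top G^{-1}v)G$ for $G\succ0$.

- **(P1)** When $X$ is shown, $E$ has marginal kernel $Q^X_X=I-M_X^{-1}$. That is, $\Pr(C\subseteq E)=\det Q^X_C$ for $C\subseteq X$. Hence $f(X)=\sum_{a\in X}Q^X_{aa}$.
- **(P2)** If $C\cap X=\emptyset$, then $\det M_{X\cup C}=\det M_X\det(I+Q^X_C)$, and the $C$-block of $M_{X\cup C}^{-1}$ is $(I+Q^X_C)^{-1}$. In particular,
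$$\pi_{X+a}(a)=\frac{\det M_X}{\det M_{X+a}}=\frac1{1+Q^X_{aa}}.$$
- **(P3)** If $X\subseteq Y$, then $Q^X-Q^Y$ is PSD with rank at most $|Y\setminus X|$, and $Q^X\preceq(1+\sum_{a\in Y\setminus X}Q^X_{aa})\,Q^Y$.
- **(P4)** For any $X,Y$ and $D=Z_Y-Z_X$, we have $Q^X-Q^Y=Q^YDQ^X$ and $Q^Y=\Psi_D(Q^X)$.

Call $X$ *$R$-saturated* if $\|Q^X\|\le R$. Intuitively, no new item added to a saturated set is nearly certain to be engaged. By (P3), supersets of an $R$-saturated set are $R$-saturated.

**Lemma 1.** *Suppose $\|D\|\le1$, $1+\|\Psi_D(Q)\|\le\beta$, and $\|Q'-Q\|\le1/(2\beta)$. Then $\Psi_D(Q')$ exists, and $\|\Psi_D(Q')-\Psi_D(Q)\|\le2\beta^2\|Q'-Q\|$.*

*Proof.* Both $(I+DQ)^{-1}=I-D\Psi_D(Q)$ and $(I+QD)^{-1}=I-\Psi_D(Q)D$ have norm at most $\beta$. Hence $I+DQ'$ has an inverse of norm at most $2\beta$. The difference equals $(I+QD)^{-1}(Q'-Q)(I+DQ')^{-1}$. $\square$

**Lemma 2.** *If $X$ is $R$-saturated, then all magnitudes $|Q^X_{ab}|$ can be estimated within $\delta$, with probability $1-p$, by showing sets $X\cup\{a,b\}$ for $\mathrm{poly}(n,R,1/\delta)\log(2/p)$ rounds.*

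*Proof.* Let $C=\{a,b\}$ and $Y=X\cup C$. By (P1), engagement frequencies on $Y$ estimate $Q^Y_{aa}$, $Q^Y_{bb}$ and $(Q^Y_{ab})^2$. This gives $Q^Y_C$ to any inverse-polynomial accuracy, up to conjugation by $\operatorname{diag}(1,-1)$. Since $D=Z_X-Z_Y$ is supported on $C$, (P4) gives $Q^X_C=\Psi_{D_C}(Q^Y_C)$. This map commutes with the conjugation, and Lemma 1 bounds the error. $\square$

We call this procedure *probing* $X$.

**Signs.** Probes do not report signs, and there are exponentially many ways to fill them in. Let $\hat L$ be another kernel, with residual kernels $\hat Q^X$. Say that $\hat L$ is *$\delta$-close at $X$* if $\big||\hat Q^X_{ab}|-|Q^X_{ab}|\big|\le\delta$ for all $a,b$. Define its *sign pattern* by
$$\sigma_X(\hat L)_{ab}=\operatorname{sgn}(\hat Q^X_{ab})\operatorname{sgn}(Q^X_{ab}),\qquad\operatorname{sgn}0=1 .$$
Sign patterns lie in the group $\mathcal G$ of symmetric $\pm1$ matrices with unit diagonal, under entrywise multiplication. A *path* is a sequence of sets $X_0,\dots,X_h$, with $h\le2n$, in which each step adds or removes one item.

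**Lemma 3.** *Let $R\ge\max(n,10)$ and $0<\delta\le R^{-20}$. For every path $X_0,\dots,X_h$ of $R$-saturated sets, there is a subgroup $\Gamma\le\mathcal G$ such that, for every kernel $\hat L$:*

1. *If $\hat L$ is $\delta$-close at every $X_j$, then $\sigma_{X_0}(\hat L)\in\Gamma$.*
2. *If $\hat L$ is $\delta$-close at $X_0$ and $\sigma_{X_0}(\hat L)\in\Gamma$, then $\hat L$ is $R^{20}\delta$-close at $X_h$.*

The proof is in Supplement A. By Lagrange's theorem, a strictly decreasing chain of subgroups of $\mathcal G$ has at most $\binom n2$ steps. This will bound the number of times a learner can be surprised.

## 3 Learning Induced Cardinality

Each learner below makes polynomially many estimates. By Hoeffding's inequality and a union bound, we may assume that all of them have their requested accuracy.

Probes are made to accuracy $\delta/2$. A kernel is *consistent* if it matches every probe so far within $\delta/2$. Thus $L$ is always consistent, and every consistent kernel is $\delta$-close at every probed set.

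### 3.1 Bounded Kernels

*Proof of Theorem 3.* Let $R=\max(n,\Lambda,10)$, so that every set is $R$-saturated. Let $\delta=\varepsilon R^{-20}/(2n)$, and probe $\emptyset$.

Suppose two consistent kernels disagree by more than $\varepsilon$ on the value of a slate $S$. Take a path from $\emptyset$ to $S$ that only adds items. Probe its sets using $S$ as the ground set, so that only subsets of $S$ are shown and only entries in $S\times S$ are estimated. Repeat until no disagreement remains, and then output any consistent kernel. The output is correct because $L$ is consistent.

It remains to count iterations. Apply Lemma 3 to $L_S$ and the probed path, and take the preimage in $\mathcal G$ of the resulting subgroup. One of the two kernels, say $\hat L$, errs on $f(S)$ by more than $\varepsilon/2$. By (P1) and part 2, $\sigma_\emptyset(\hat L)$ is outside the new subgroup. By part 1, it is inside all earlier ones. The intersection of the subgroups therefore shrinks in every iteration, so there are at most $\binom n2$ iterations. $\square$

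### 3.2 Arbitrary Kernels

In general only some slates are saturated. We find one of them, show that a good one exists, connect the two, and then search. Throughout, $\ell=k-3$.

**Finding a Saturated Slate.** The first step is determinant local search, driven by the items that users skip.

**Lemma 4.** *In $\mathrm{poly}(n,1/\varepsilon)\log(2/p)$ rounds one can find either a slate of value at least $k-2-\varepsilon$, or an $(8n^2/\varepsilon)$-saturated set $B$ of size $\ell$.*

*Proof.* Let $\gamma=\varepsilon/(8n)$, and estimate probabilities within $\gamma$. To *insert* $a$ into $B$, estimate $\pi_{B+a}(i)$ for all $i\in B+a$. If every estimate is below $7\gamma$, stop and output $B+a$, whose value is at least $(\ell+1)(1-8\gamma)\ge k-2-\varepsilon$. Otherwise replace $B$ by $B+a-i$, where $i$ has estimate at least $7\gamma$.

Start with $B=[\ell]$. In stage $j=\ell+1,\dots,n$, first insert $j$. Then, while some $a\in[j]\setminus B$ has an estimate of $\pi_{B+a}(a)$ that is at most $2\gamma$, insert $a$. When the stage ends, $1+Q^B_{aa}\le1/\gamma$ for all $a\in[j]$. After the last stage, $\|Q^B\|\le\operatorname{Tr}Q^B\le n/\gamma$.

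At the start of stage $j$, (P2) and (P3) give $\det M_{[j]}\le\gamma^{-n}\det M_{B+j}$. After the first insertion, therefore, $\det M_B\ge\gamma^{n+1}\det M_{[j]}$. Each later insertion multiplies $\det M_B$ by $\pi_{B+a}(i)/\pi_{B+a}(a)\ge6\gamma/(3\gamma)=2$. Since $\det M_B\le\det M_{[j]}$, a stage has $O(n\log(1/\gamma))$ insertions. $\square$

**The Price of Saturation.** An optimal slate need not be saturated. We can saturate it by adding items that are nearly certain to be engaged, but we must then discard other items to make room. This exchange is where $\alpha$ arises.

**Lemma 5.** *Suppose some set of size $\ell$ is $R$-saturated. Then there is a $\mathrm{poly}(n,R,1/\varepsilon)$-saturated set $S$ of size $\ell$ with $f(S)\ge\alpha(1-10/k)\mathrm{OPT}-\varepsilon$.*

**Lemma 6.** *Any two $R$-saturated sets of size $\ell$ are joined by a path of $\mathrm{poly}(n,R)$-saturated sets of size at most $\ell+1$.*

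Both proofs are in Supplement C, and the polynomials are explicit.

**Optimistic Search.** Given $B$ and $R$, call a set *reachable* if it ends a path from $B$ whose sets are all $R$-saturated and of size at most $k-2$. We use optimism together with a bound on the number of surprises, in the spirit of Russo and Van Roy [2013].

**Lemma 7.** *Let $R\ge\max(n,10)$, and let $B$ be a given $R$-saturated set of size at most $k-2$. In $\mathrm{poly}(R,1/\varepsilon)\log(2/p)$ rounds one can find a slate whose value is at least that of every reachable set, minus $\varepsilon$.*

*Proof.* Let $\kappa=\varepsilon/R^3$ and $\delta=\kappa/R^{80}$. All probes use the norm bound $R^4$. Probe $B$, and then repeat the following.

1. Choose a consistent $\hat L$ and a set $\hat S$ reachable under $\hat L$. Do so such that the value of $\hat S$ under $\hat L$ is within $\varepsilon/2$ of the supremum over all such pairs.
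2. Probe the sets on the corresponding path in order. If an estimate differs from the magnitude predicted by $\hat L$ by more than $2\kappa$, abort and return to step 1.
3. If the whole path passes, output $\hat S$.

We first check that every probed set is $R^4$-saturated under $L$. Suppose $X$ has passed, so that $\hat L$ is $3\kappa$-close at $X$. Then $\|Q^X\|\le n(R+3\kappa)\le2R^2$. If the next step adds an item, the norm does not increase. If it removes $i$, then $X-i$ is $R$-saturated under $\hat L$, so (P2) gives
$$\pi_X(i)=1-Q^X_{ii}\ge\frac1{1+R}-3\kappa\ge\frac1{2R}.$$
Hence $1+Q^{X-i}_{ii}\le2R$, and (P3) gives $\|Q^{X-i}\|\le4R^3\le R^4$.

When we abort at a set, $\hat L$ is not $\kappa$-close there. Apply Lemma 3, with $R^4$ in place of $R$, to the path up to that set. By part 2, $\sigma_B(\hat L)$ is outside its subgroup. By part 1, $\sigma_B(\hat L)$ is inside the subgroups of all earlier aborted paths. So there are at most $\binom n2$ aborts.

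When we output $\hat S$, its true and predicted values differ by at most $3n\kappa\le\varepsilon/2$. Since $L$ was available in step 1, the claim follows. $\square$

*Proof of Theorem 1.* Run Lemma 4. In its first outcome we are done, because $\mathrm{OPT}\le k$. Otherwise, by Lemmas 5 and 6, a set of value at least $\alpha(1-10/k)\mathrm{OPT}-\varepsilon$ is reachable from $B$ for a known $R=\mathrm{poly}(n,1/\varepsilon)$. Apply Lemma 7 and rescale $\varepsilon$. $\square$

## 4 Limits of Learning Induced Cardinality

### 4.1 Adaptive Learners

We hide a set of unexpectedly low rank, a device from Svitkina and Fleischer [2011] and Goemans et al. [2009]. Here low rank must make the hidden set *better*. It does so because its dominant features use few dimensions, which leaves room for a well-designed set of weaker features.

Fix
$$t=\rho^{-2},\qquad u=t-t^2,\qquad\lambda=\frac{u(1-u)}{(t-u)^2},\qquad m=\lfloor tk\rfloor,\qquad r=k-m .$$
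Lemma 9 in Supplement B shows that
$$\alpha=\frac{1-t+u}{1-t+t\phi(\lambda)},\tag{1}$$
where the denominator is about $0.793$.

**Lemma 8.** *For every $\gamma>0$ and all large $k$, there is an $m\times k$ matrix $U$ with orthonormal rows such that $\operatorname{Tr}\phi(\lambda UDU^\top)\le(u+\gamma)k$ for every diagonal $D$ with non-negative integer entries and trace at most $m$.*

The proof is in Supplement D.

*Proof of Theorem 2.* Fix $\gamma\le1/10$, small in terms of $\varepsilon$, and let $s=\lfloor\gamma k\rfloor$. Take $U$ from Lemma 8, and let the $r\times k$ matrix $U'$ complete it to an orthogonal matrix.

**Construction.** Split $[n]$ into $k$ groups of size $N$, and let $\bar\imath\in[k]$ be the group of item $i$. The hidden set $O$ contains one uniformly random item from each group.

Choose vectors $g_i\in\mathbb Z^r$ with entries in $[0,4^n]$ such that:

- for $i\in O$, only the first $s$ coordinates of $g_i$ may be nonzero;
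- any $r$ of the vectors, at most $s$ of them from $O$, are linearly independent.

This is possible because the product of the relevant determinants is a nonzero polynomial of degree at most $r2^n<4^n$ in the free entries. Let $b=2^{C_0n^2}$ for a large absolute constant $C_0$, and set
$$h_i=b^ig_i+\mathbf 1[i\in O]\,k\,U'e_{\bar\imath},\qquad w_i=\sqrt\lambda\,Ue_{\bar\imath},\qquad v_i=(h_i,w_i).$$
Let $L$ and $W$ be the Gram matrices of the $v_i$ and the $w_i$. Then $\|L\|\le2^{O(n^3)}$, and $W$ does not depend on $O$.

**The Hidden Slate.** Discarding the first $s$ coordinates gives $L_O\succeq k^2U''^\top U''+\lambda U^\top U$, where $U''$ consists of the last $r-s$ rows of $U'$. Therefore
$$\mathrm{OPT}\ge(r-s)\phi(k^2)+m\phi(\lambda)\ge\big(1-t+t\phi(\lambda)-\gamma\big)k-O(1).\tag{2}$$

**Ordinary Sets.** For any set $S$, let $J$ consist of its $\min(r,|S|)$ largest indices, and let $T=S\setminus J$. Call $S$ *ordinary* if $|J\cap O|\le s$. Define an *ideal user* who engages with all of $J$, and with a sample from the DPP with kernel $W_T$. This user does not depend on $O$. We claim that on ordinary sets, the real and ideal responses are within total variation distance $4^{-n}$.

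Let $H_X$ have columns $h_i$ for $i\in X$. The vectors $g_i$, $i\in J$, extend to a nonsingular $r\times r$ integer matrix with entries at most $4^n$. Their least singular value is thus at least $2^{-O(n^2)}$. With $j=\min J$, it follows that
$$\sigma_{\min}(H_J)\ge b^j2^{-O(n^2)},\qquad\|H_T\|\le b^{j-1}2^{O(n)} .$$
Put $\xi=2^{-n^2}$. For large $C_0$ we get $\sigma_{\min}(H_J)\ge1/\xi$. If $T\ne\emptyset$, then $H_J$ is square, and $C=H_J^{-1}H_T$ has norm at most $\xi$.

Let $\Sigma=\begin{pmatrix}I&-C\\0&I\end{pmatrix}$, so that $H_S\Sigma=(H_J,\,0)$. Since $\|W\|=O(n)$,
$$\Sigma^\top M_S\Sigma=M'+O(n\xi),\qquad M'=I+W_S+(H_J^\top H_J\oplus0)\succeq I .$$
In $M'$, the Schur complement of the $T$-block is at least $\xi^{-2}I$. Block inversion now gives
$$M_S^{-1}=\big(0\oplus(I+W_T)^{-1}\big)+O(n\xi).$$
So the real and ideal marginal kernels differ by $O(n\xi)$ in norm. A DPP with marginal kernel $K$ gives $E$ probability $|\det(K-Z_{S\setminus E})|$, and this matrix has norm at most $1$. The total variation distance is therefore $2^nO(n^2\xi)\le4^{-n}$, as claimed.

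If $S$ is an ordinary slate, then $|T|\le m$. Taking traces, and applying Lemma 8 to the group multiplicities of $T$, gives
$$f(S)\le r+(u+\gamma)k+1=(1-t+u+\gamma)k+O(1).\tag{3}$$

**Coupling.** Let $N\ge2^{4/\gamma}$, and suppose the learner uses $q\le N^{\gamma k/2}$ rounds. Run it against the ideal user. Its $q$ displayed sets and its output are then independent of $O$. Each fails to be ordinary with probability at most $\binom r{s+1}N^{-s-1}\le2^kN^{-\gamma k}$. So all are ordinary except with probability $2\cdot2^{-k}$.

While the displayed sets are ordinary, the real and ideal runs can be coupled with total failure probability at most $q4^{-n}\le2^{-k}$. Hence the real output satisfies (3) with probability at least $1-3\cdot2^{-k}$. By averaging, this also holds for some fixed $O$. Equations (1)–(3) finish the proof. $\square$

### 4.2 Static Logs

This argument uses nested hidden sets, as in the parallel search lower bounds of Karp et al. [1988].

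*Proof of Theorem 4.* Choose a uniform set $A\subseteq[n]$ of size $k^2$ and a uniform $O\subseteq A$ of size $k$. Let $r=\lceil\log_2(kq)\rceil$. Items outside $A$ have $v_i=0$. Items in $A\setminus O$ have $v_i=b(1,i,\dots,i^{r-1})$. Items in $O$ have orthogonal vectors of length $b$ in $k$ further coordinates.

Any $r$ or fewer items of $A$ have linearly independent vectors. Choose $b\ge1$ so large that each such set, when shown, is entirely engaged with probability at least $1-1/(kq)$. Note that $f(O)\ge k/2$.

A fixed slate contains more than $r$ items of $A$ with probability at most $\binom k{r+1}k^{-r-1}\le2^{-r}$. So, except with probability $2/k$, every response is simply the slate's intersection with $A$. Given $A$, such responses are independent of $O$, and an output based on them has $\mathbb E|S\cap O|\le1$. Since $f(S)\le\operatorname{rank}L_S\le r+|S\cap O|$ and $f(S)\le k$, we get $\mathbb Ef(S)\le r+3$. Averaging fixes $A$ and $O$. $\square$

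## 5 Conclusion

Over all kernels, the fraction of the maximum induced cardinality that polynomially many rounds can guarantee, up to a small additive error, is $\alpha\approx0.8514$. The loss disappears when the kernel norm is polynomially bounded, and no constant fraction can be guaranteed from static logs. Two questions remain. One is how the number of rounds needed to pass $\alpha$ grows with $\|L\|$ between Theorems 2 and 3. The other is whether the search over consistent kernels can be reduced efficiently to an offline MIC solver.

# Supplemental Material

## A Signs Along a Path

We use the composition rule $\Psi_{D+D'}(Q)=\Psi_{D'}(\Psi_D(Q))$. If $\Psi_D(Q)$ exists, then either side exists exactly when the other does. Both statements follow from
$$I+(D+D')Q=(I+D'\Psi_D(Q))(I+DQ).$$

*Proof of Lemma 3.* Write $Q^j=Q^{X_j}$, $Z_j=Z_{X_j}$, and $\eta=R^2\delta$. At step $j$ we have $D_j=Z_{j-1}-Z_j=d\,e_ie_i^\top$ for some item $i$ and some $d=\pm1$. By (P4), for every $a,b$ the three terms
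$$Q^j_{ab},\qquad-Q^{j-1}_{ab},\qquad-d\,Q^{j-1}_{ai}Q^j_{ib}\tag{4}$$
sum to zero. A sequence $(\sigma^0,\dots,\sigma^h)\in\mathcal G^{h+1}$ assigns them the multipliers
$$\sigma^j_{ab},\qquad\sigma^{j-1}_{ab},\qquad\sigma^{j-1}_{ai}\sigma^j_{ib}.$$
Call the sequence *admissible* if, in every triple (4), all terms of magnitude greater than $\eta$ receive the same multiplier. Each multiplier is a homomorphism $\mathcal G^{h+1}\to\{\pm1\}$, so the admissible sequences form a subgroup. Let $\Gamma$ be its projection onto $\sigma^0$.

The *twisted sum* of a triple is its sum after the multipliers are applied. It is zero if all three multipliers agree. Otherwise one term has a different multiplier from the other two, and the twisted sum is $\pm2$ times that term.

**Part 1.** Take $\sigma^j=\sigma_{X_j}(\hat L)$, so that $|\hat Q^j_{ab}-\sigma^j_{ab}Q^j_{ab}|\le\delta$. The corresponding triples for $\hat L$ also sum to zero. Hence every twisted sum has magnitude at most $2\delta+2R\delta+\delta^2\le3R\delta$. A term whose multiplier differs from the other two therefore has magnitude at most $\eta$. So the sequence is admissible.

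**Part 2.** Extend $\sigma_{X_0}(\hat L)$ to an admissible sequence. Let $\tilde Q^j$ be the entrywise product of $\sigma^j$ and $Q^j$. Then $\|\tilde Q^j\|\le nR\le R^2$ and $\|\tilde Q^0-\hat Q^0\|\le R\delta$.

Every twisted sum has magnitude at most $4\eta$. Indeed, if one term has a different multiplier, then either that term or both of the others have magnitude at most $\eta$. In matrix form,
$$\|\tilde Q^j-\tilde Q^{j-1}(I+D_j\tilde Q^j)\|\le4n\eta\le4R^3\delta .$$
Twisting does not change the diagonal, so (P2) gives $1+d\tilde Q^j_{ii}\ge1/(1+R)$. By the Sherman–Morrison formula, $\|(I+D_j\tilde Q^j)^{-1}\|\le1+(1+R)R^2\le2R^3$. Therefore
$$\|\Psi_{D_j}(\tilde Q^j)-\tilde Q^{j-1}\|\le R^7\delta.\tag{5}$$

Propagating these errors one step at a time would lose an exponential factor. Instead we map every $\tilde Q^j$ directly back to the start. Let $P_j=\Psi_{Z_0-Z_j}(\tilde Q^j)$, so that $P_0=\tilde Q^0$. We claim that $P_j$ exists and that
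$$\|P_j-P_{j-1}\|\le R^{12}\delta .$$
By induction, $\|P_{j-1}\|\le R^2+1$. Apply Lemma 1 to the two matrices in (5), with $D=Z_0-Z_{j-1}$ and $\beta=2R^2$. By the composition rule, their images are $P_j$ and $P_{j-1}$. Since $2\beta^2\le R^5$, the claim follows.

Summing over at most $2R$ steps gives $\|P_h-\hat Q^0\|\le R^{14}\delta$. The map $\Psi_{Z_h-Z_0}$ sends $P_h$ to $\tilde Q^h$ and $\hat Q^0$ to $\hat Q^h$. One more application of Lemma 1 gives $\|\hat Q^h-\tilde Q^h\|\le R^{19}\delta$. This proves part 2, because the entries of $\tilde Q^h$ and $Q^h$ have the same magnitudes. $\square$

## B Induced Cardinality of a Subsample

**Lemma 9.** *For $0\le u<t\le1$,*
$$1-t+u\ \ge\ \alpha\left(1-t+t\,\phi\!\left(\frac{u(1-u)}{(t-u)^2}\right)\right),$$
*with equality at $t=\rho^{-2}$, $u=t-t^2$.*

*Proof.* Put $x=\sqrt{t-u}$, so that the left side is $1-x^2$. If $x=1$, both sides vanish. Otherwise, the expression multiplying $\alpha$ equals
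$$1-\frac{x^4}{x^2+(1-t)(1-x^2/t)}\ \le\ 1-\frac{x^4}{x^2+(1-x)^2}=(1-x^2)\left(1+\frac1{g(x)}\right),$$
where $g(x)=x^{-2}+2x/(1-x)$. The inequality is $t+x^2/t\ge2x$, which is tight at $t=x$.

The function $g$ is convex on $(0,1)$, and $g'(x)=0$ exactly when $x^3=(1-x)^2$. The solution is $x=\rho^{-2}$, for which $1-x=\rho^{-3}$. There $g=\rho^4+2\rho=\rho^2+3\rho$, so $1+1/g=1/\alpha$. $\square$

The next proof establishes a fixed-size counterpart, Equation (6), of an expectation bound of Dereziński et al. [2019] for regularized DPPs.

**Lemma 10.** *Let $W$ be an $\ell\times\ell$ PSD matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_\ell$, and let $\ell=r+m$ with $r,m\ge0$. Draw an $m$-set $T$ with probability proportional to $\det(I+W_T)$, and let $\mu=\mathbb E\operatorname{Tr}\phi(W_T)$. Then*
$$r+\mu\ge\frac{\alpha\ell}{\ell+7}\Big(r+\sum_{i\le m}\phi(\lambda_i)\Big).$$

*Proof.* The claim is immediate if $m=0$ or $\mu\ge\alpha\ell$. So assume $m\ge1$ and $\ell-\mu>(1-\alpha)\ell>\ell/7$. Note that $\mu<m$.

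Draw $E$ from the DPP with kernel $W_T$, so that $\mu=\mathbb E|E|$. Summing over $T$ shows that $\Pr(|E|=j)$ is proportional to $c_je_j(\lambda)$. Here $e_j$ is the elementary symmetric polynomial, $c_j=\binom{\ell-j}{m-j}$ for $j\le m$, and $c_j=0$ otherwise. Thus $\mu=\mathbb E|A|$, where $A\subseteq[\ell]$ has probability proportional to $c_{|A|}\prod_{i\in A}\lambda_i$.

Let $p_i=\Pr(i\in A)$. The identity $(\ell-j)c_{j+1}=(m-j)c_j$ gives
$$\mathbb E\big[\mathbf 1_{i\in A}\,(\ell+1-|A|)\big]=\lambda_i\,\mathbb E\big[\mathbf 1_{i\notin A}\,(m-|A|)\big].$$
Given $|A|=j$, the odds that $i\in A$ are $\lambda_ie_{j-1}(\lambda_{-i})/e_j(\lambda_{-i})$. By Newton's inequalities, these are non-decreasing in $j$. Hence $\mathbf 1_{i\in A}$ and $|A|$ have non-negative covariance, and the display implies
$$p_i(\ell+1-\mu)\ge\lambda_i(1-p_i)(m-\mu).$$
With $z=(m-\mu)/(\ell+1-\mu)\le1$, this says $p_i\ge\phi(z\lambda_i)$. Therefore
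$$\mu\ge\sum_i\phi(z\lambda_i).\tag{6}$$

Define $\bar\lambda$ by $m\phi(\bar\lambda)=\sum_{i\le m}\phi(\lambda_i)$. As a function of $y=\phi(x)$, the quantity $\phi(zx)=zy/(1-(1-z)y)$ is convex. Jensen's inequality and (6) give $\mu\ge m\phi(z\bar\lambda)$, so
$$\bar\lambda\le\frac{\mu(\ell+1-\mu)}{(m-\mu)^2}\le\Big(1+\frac7\ell\Big)\frac{\mu(\ell-\mu)}{(m-\mu)^2}.$$
Now use $\phi(cx)\le c\,\phi(x)$ for $c\ge1$, and apply Lemma 9 with $t=m/\ell$ and $u=\mu/\ell$. $\square$

## C Existence and Connectivity of Saturated Slates

We first show that volume sampling preserves saturation. The double counting is in the style of Avron and Boutsidis [2013].

**Lemma 11.** *Let $F$ and $Y$ be disjoint, with $F\cup Y$ being $R$-saturated, and let $0\le m\le|Y|$. Suppose that $\operatorname{Tr}(I+Q^F_C)^{-1}\ge\theta>0$ for every $C\subseteq Y$ of size $m+1$. Draw an $m$-set $T\subseteq Y$ with probability proportional to $d(T)=\det(I+Q^F_T)$. Then, with probability at least $1-\eta$, the set $F\cup T$ is $R(1+n^2/(\eta\theta))$-saturated.*

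*Proof.* By Cramer's rule, $\sum_{a\in C}d(C-a)\ge\theta\,d(C)$. Using (P2),
$$\sum_Td(T)\sum_{a\in Y\setminus T}(1+Q^{F\cup T}_{aa})=(m+1)\sum_Cd(C)\le\frac{m+1}\theta\sum_C\sum_{a\in C}d(C-a)\le\frac{n^2}\theta\sum_Td(T).$$
Apply Markov's inequality and then (P3). $\square$

*Proof of Lemma 5.* Let $B$ be $R$-saturated with $|B|=\ell$, and put $\theta=1/(1+R)$. Since $L-Q^B$ has rank at most $\ell$, every $(\ell+1)$-set $X$ has $\lambda_{\min}(L_X)\le R$. Consequently,
$$\sum_{a\in X}\pi_X(a)=\operatorname{Tr}M_X^{-1}\ge\theta\qquad\text{whenever }|X|=\ell+1.\tag{7}$$
Let $O$ consist of the $\ell$ items most likely to be engaged in an optimal slate of size $k$. By (P1) and (P3), $f(O)\ge(\ell/k)\mathrm{OPT}$.

**Adding Items.** Let $\Delta=2n/(\varepsilon\theta)$, and choose $J\subseteq[n]\setminus O$ to maximize $\Delta^{-|J|}\det M_{O\cup J}$. Adding an item to $J$ does not increase this quantity, so every diagonal entry of $Q^{O\cup J}$ is at most $\Delta$. Thus $O\cup J$ is $n\Delta$-saturated. Removing an item does not increase it either, so $\pi_{O\cup J}(j)\le1/\Delta$ for $j\in J$. By (P3),
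$$\pi_X(j)\le1/\Delta\qquad\text{whenever }X\subseteq O\cup J\text{ and }j\in X\cap J.\tag{8}$$
Since $n/\Delta<\theta$, Equations (7) and (8) force $r=|J|\le\ell$.

Let $m=\ell-r$ and $W=Q^J_O$. The matrix $L_O-W$ has rank at most $r$. With eigenvalues in decreasing order, Weyl's inequalities give
$$f(O)\le r+\sum_{i\le m}\phi(\lambda_i(W)).\tag{9}$$

**Discarding Items.** Draw $T\subseteq O$ as in Lemma 10, and define $\mu$ as there. For $C\subseteq O$ of size $m+1$, apply (P2), (7) and (8) to $J\cup C$. This gives $\operatorname{Tr}(I+Q^J_C)^{-1}\ge\theta/2$.

By Lemma 11, $J\cup T$ is $n\Delta(1+4n^3/(\varepsilon\theta))$-saturated except with probability $\varepsilon/(2n)$. Since $\operatorname{Tr}\phi(W_T)\le n$, some saturated outcome has $\operatorname{Tr}\phi(W_T)\ge\mu-\varepsilon/2$. For this outcome, (P2) and (8) give
$$f(J\cup T)\ge r-n/\Delta+\mu-\varepsilon/2\ge r+\mu-\varepsilon .$$
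Finally, Lemma 10 and (9) give
$$r+\mu\ge\alpha\,\frac\ell{\ell+7}\cdot\frac\ell k\,\mathrm{OPT}\ge\alpha(1-10/k)\,\mathrm{OPT}.\qquad\square$$

For connectivity we need one known fact. If $M$ is positive definite, the distribution on $\ell$-sets proportional to $\det M_X$ is strongly Rayleigh. It is therefore negatively associated, even after conditioning on the presence or absence of any items [Borcea et al., 2009]. Under any such conditioning, and for any further item $s$, the laws of $X\setminus\{s\}$ given $s\in X$ and given $s\notin X$ can be coupled so that the first set is contained in the second [Pemantle and Peres, 2014, Section 2].

*Proof of Lemma 6.* Let the two sets be $B$ and $S$. Write $S\setminus B=\{s_1,\dots,s_d\}$, $Y=B\setminus S$, and $F_j=(S\cap B)\cup\{s_1,\dots,s_j\}$. Draw $T_j\subseteq Y$ of size $d-j$ with probability proportional to $\det M_{F_j\cup T_j}$.

Apply the fact above after conditioning on $F_j\subseteq X\subseteq F_{j+1}\cup Y$, with $s=s_{j+1}$. It couples $T_j$ and $T_{j+1}$ so that $T_{j+1}\subseteq T_j$. Chaining these couplings gives $Y=T_0\supseteq T_1\supseteq\dots\supseteq T_d=\emptyset$.

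The set $F_j\cup Y$ contains $B$, so it is $R$-saturated. Also, $Q^{F_j}-Q^S$ has rank at most $d-j$. Hence every $C\subseteq Y$ of size $d-j+1$ has $\lambda_{\min}(Q^{F_j}_C)\le R$. Lemma 11 therefore applies with $\theta=1/(1+R)$ and $\eta=1/(2n)$.

By a union bound, there is an outcome in which every $F_j\cup T_j$ is $R(1+2n^3(1+R))$-saturated. Supersets of these sets are saturated too, so
$$B=F_0\cup T_0,\quad F_1\cup T_0,\quad F_1\cup T_1,\quad F_2\cup T_1,\quad\dots,\quad F_d\cup T_d=S$$
is the required path. $\square$

## D A Frame with No Good Subsample

Let $U$ consist of the first $m$ rows of a Haar-random matrix in $SO(k)$, where $m/k\to t\in(0,1)$. We use two standard results.

- **Limiting spectrum** [Wachter, 1980; see Collins and Śniady, 2006, for the underlying asymptotic freeness]. Let $D_0$ be a coordinate projection of rank $m$. The expected empirical spectral distribution of $D_0U^\top UD_0$ converges to $\nu$, the free multiplicative convolution of two Bernoulli$(t)$ laws. Its $S$-transform is $((1+x)/(t+x))^2$. Equivalently, for $\lambda>0$, the integral $\int\phi(\lambda x)\,d\nu(x)$ is the unique $y\in(0,t)$ with $\lambda(t-y)^2=y(1-y)$.
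- **Concentration** [Meckes, 2019, Chapter 5]. If $F$ is $K$-Lipschitz on $SO(k)$ in Frobenius norm, then $\Pr(F\ge\mathbb EF+x)\le\exp(-c(k-2)x^2/K^2)$ for an absolute constant $c>0$.

*Proof of Lemma 8.* Let $F_D(U)=\operatorname{Tr}\phi(\lambda UDU^\top)$. By the choice of $\lambda$, the first result gives $\mathbb EF_{D_0}=uk+o(k)$.

As a function of the diagonal of $D$, the expectation $\mathbb EF_D$ is increasing, concave and symmetric. Any non-negative integer vector with sum $m$ majorizes the diagonal of $D_0$. Hence $\mathbb EF_D\le\mathbb EF_{D_0}$ for every $D$ in the lemma.

Suppose first that all entries of $D$ are at most $\sqrt k$. The gradient of $F_D$ is $2\lambda(I+\lambda UDU^\top)^{-2}UD$. On the convex set $\{\|U\|\le1\}$, its Frobenius norm is at most $2\lambda\|D\|_F\le2\lambda k^{3/4}$. So $F_D$ exceeds its mean by $\gamma k/2$ with probability $\exp(-\Omega(\gamma^2k^{3/2}))$. There are at most $4^k$ choices of $D$, so for large $k$ a single $U$ avoids all of these events.

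A general $D$ has at most $\sqrt k$ entries larger than $\sqrt k$. Setting them to zero changes $UDU^\top$ by a matrix of rank at most $\sqrt k$, and so lowers $F_D$ by at most $\sqrt k$. Thus $F_D(U)\le uk+\gamma k/2+o(k)\le(u+\gamma)k$ for every $D$. $\square$
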